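# Incomplete Learning with Correctly Specified Models: The Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who sets the regressor in $y=\alpha+\beta x+\varepsilon$ according to its own beliefs may never produce the data that identify the slope. Kaji, Kandori and Yamamoto proved this at almost every parameter, for Gaussian shocks and transversal decision rules with Lipschitz derivatives. How smooth must the rule be? We find the threshold. Suppose that the gradient of a transversal rule in the posterior mean is Hölder continuous with any positive exponent, and that the rule is Hölder continuous in the posterior covariance with any exponent above one half. Then complete learning has probability zero at *every* such parameter, for every nondegenerate centered shock distribution with four moments. Both smoothness conditions are sharp. With any non-Hölder modulus for the gradient, or with covariance exponent one half, there are everywhere transversal rules that learn with probability one in the Gaussian model. Among transversal $C^1$ rules, complete learning is generic.

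## 1 Introduction

The slope in the regression
$$y_t=\alpha+\beta x_t+\varepsilon_t$$
is identified by differences among the $x_t$. When $x_t$ is a price or a budget computed from current estimates, those differences come from revisions of the estimates, and revisions of the slope in turn require differences. Kaji, Kandori and Yamamoto (2026a, Theorem 5), henceforth KKY, show that this loop comes to rest. They assume Gaussian shocks and a decision rule that has Lipschitz derivatives and satisfies a transversality condition. They conclude that learning is incomplete outside an unspecified null set of parameters. Can learning succeed at an exceptional parameter? And how much of the failure is due to smoothness?

We show that there is no exceptional parameter, and we determine how much smoothness is needed. Let the action be $\Psi(a,b,\Sigma)$, where $(a,b)$ is the posterior mean and $\Sigma$ the posterior covariance, and put $h(a,b)=\Psi(a,b,0)$. Suppose that, near complete information at the true parameter,

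1. the gradient of $\Psi$ in $(a,b)$ is Hölder continuous in $(a,b)$;
2. $\Psi$ is Hölder continuous in $\Sigma$ with an exponent above $1/2$;
3. the transversality condition $h_b\ne h\,h_a$ holds.

Then the posterior concentrates on the truth with probability zero. The rule need not be differentiable in $\Sigma$, and the shocks need not be Gaussian.

KKY show that condition 3 cannot be dropped. We show that conditions 1 and 2 are sharp. Take any modulus of continuity that is not Hölder, even a Dini modulus such as $(\log 1/r)^{-2}$. Some everywhere transversal rule whose gradient has that modulus learns the parameter almost surely. The same happens with exponent $1/2$ in condition 2. As a consequence, the generic outcome depends on the topology. KKY prove that a generic $C^2$ rule fails to learn, whereas a generic transversal $C^1$ rule learns.

To our knowledge, the weakest smoothness previously allowed is in the supplement of KKY (Theorem S3.4). It requires derivatives in all state variables that are Hölder continuous with exponent above $6/7$. Kaji, Kandori and Yamamoto (2026b) apply that result to forward-looking optimal policies. Both papers assume Gaussian shocks and exclude learning at almost every parameter. Earlier, Lai and Robbins (1982), den Boer and Zwart (2014) and Keskin and Zeevi (2018) established failure with positive probability for certainty-equivalent rules. For the self-tuning regulator, a targeting rule under which learning succeeds, Liu (2026) gives results free of the exceptional parameter set of Kumar (1990).

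We take from KKY the centering of the action gap and the use of its fractional moments. The recursion for the normalized estimation error is standard in least-squares theory (Lai and Wei, 1982). Our converse combines a lacunary series of Weierstrass type with the heavy-tail mechanism of Kesten (1973) and Goldie (1991), and the resulting paths resemble bursting in adaptive control (Anderson, 1985).

Section 2 describes the model and examples. Section 3 states and explains the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Model

The parameter $\vartheta=(\alpha,\beta)$ is fixed. At date $t\ge1$ the decision maker chooses $x_t\in\mathbb R$ and observes $y_t=\alpha+\beta x_t+\varepsilon_t$. The shocks are i.i.d. with
$$E\varepsilon_t=0,\qquad E\varepsilon_t^2=\sigma^2>0,\qquad E\varepsilon_t^4<\infty .$$
There is a filtration $(\mathcal F_t)$ such that $\varepsilon_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable and $\varepsilon_{t+1}$ is independent of $\mathcal F_t$. We write $P_\vartheta$ for the resulting law.

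The decision maker has a nondegenerate Gaussian prior $\mu$ and updates it as if the shocks were $N(0,1)$. This is recursive least squares. In the *Gaussian model* the shocks are indeed $N(0,1)$, the updating is Bayesian, and $P^\mu$ denotes the joint law when $\vartheta$ is drawn from $\mu$.

### 2.1 Posterior beliefs

Let $p_t=(a_t,b_t)^\top$ and $\Sigma_t$ be the posterior mean and covariance, and put $z_t=(p_t,\Sigma_t)$. With $\iota=(1,0)^\top$ and $n(x)=(-x,1)^\top$, write
$$\Sigma_t=u_t\,\iota\iota^\top+w_t\,n(\bar x_t)n(\bar x_t)^\top,\qquad u_t=1/A_t,\quad w_t=1/V_t .$$
Following KKY, we call $\bar x_t$ the *average action*, $V_t$ the *slope precision*, $r_t=V_t/A_t$ the *precision ratio*, and $D_t=x_{t+1}-\bar x_t$ the *action gap*. They satisfy
$$A_{t+1}=A_t+1,\qquad \bar x_{t+1}=\bar x_t+\frac{D_t}{A_{t+1}},\qquad V_{t+1}=V_t+\frac{A_t}{A_{t+1}}D_t^2. \tag{1}$$
Put $\xi_t=\alpha-a_t+(\beta-b_t)\bar x_t$, $S_t=\sum_{j\le t}\varepsilon_j$, and
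$$k_t=u_t\iota+w_tD_t\,n(\bar x_t),\qquad g_t=u_t+w_tD_t^2,\qquad m_t=\xi_t+(\beta-b_t)D_t .$$
The prediction error is $m_t+\varepsilon_{t+1}$, and the least-squares formulas give, on every path,
$$p_{t+1}=p_t+\frac{k_t(m_t+\varepsilon_{t+1})}{1+g_t},\qquad \Sigma_{t+1}=\Sigma_t-\frac{k_tk_t^\top}{1+g_t},\qquad A_t\xi_t=A_0\xi_0-S_t. \tag{2}$$

### 2.2 Decision rules and transversality

Let $\mathbb S_+$ be the set of positive semidefinite $2\times2$ matrices. A *decision rule* is a Borel map $\Psi:\mathbb R^2\times\mathbb S_+\to\mathbb R$. The decision maker *follows* it if $x_{t+1}=\Psi(z_t)$. Its complete-information action is $h(p)=\Psi(p,0)$. The rule is *transversal* at $\vartheta$ if the response coefficient
$$\gamma=h_b(\vartheta)-h(\vartheta)h_a(\vartheta)$$
is nonzero. This coefficient is the derivative of $h$ along the line of parameters that the action $h(\vartheta)$ cannot distinguish from $\vartheta$.

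### 2.3 Examples

**Example 1** (Advertising). A myopic firm with payoff $y-C(x)$, where $C''>0$, chooses $(C')^{-1}(b)$ at an interior optimum. This rule is transversal. Its derivative is Hölder continuous if $C''$ is, but need not be Lipschitz near any parameter.

**Example 2** (Uncertainty bonus). A firm that spends more when the return is less certain may use $\Psi=b+\Sigma_{22}^{\,\tau}$ with $\tau\in(1/2,1)$. This rule is transversal everywhere and is nowhere differentiable in $\Sigma$ at $\Sigma=0$.

### 2.4 Complete learning

*Complete learning* is the event that the posterior converges to the point mass at the truth:
$$\mathcal C=\{p_t\to\vartheta,\ \Sigma_t\to0\}.$$
Let $V_\infty=\lim_tV_t$. We use the following known fact.

**Lemma 1** (KKY, Lemma 3). *In the Gaussian model, under any decision rule, the following hold $P^\mu$-almost surely. The mean $p_t$ has a finite limit $(a_\infty,b_\infty)$. If $V_\infty=\infty$, then $\mathcal C$ occurs. If $V_\infty<\infty$, then $b_\infty\ne\beta$, and $x_t$ and $\bar x_t$ have a common finite limit $x_\infty$ with $a_\infty+b_\infty x_\infty=\alpha+\beta x_\infty$.*

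## 3 Main Results

### 3.1 Failure of complete learning at every parameter

We begin with the condition on the rule.

**Definition 2** (Hölder regular parameters). A parameter $\vartheta$ is *Hölder regular* for $\Psi$ if there are $\eta\in(0,1]$, $C<\infty$ and a product neighborhood of $(\vartheta,0)$ in $\mathbb R^2\times\mathbb S_+$ on which $\Psi$ has a gradient $G=(G_a,G_b)$ in $p$, and

- (H1) $|G(p,\Sigma)-G(p',\Sigma)|\le C|p-p'|^\eta$ on the neighborhood;
- (H2) $|\Psi(p,\Sigma)-\Psi(p,\Sigma')|\le C\|\Sigma-\Sigma'\|^{(1+\eta)/2}$ on the neighborhood;
- (H3) $\Psi$ is transversal at $\vartheta$.

The actions may also deviate slightly from the rule. Put
$$d_t=\Psi(z_t)-\bar x_t,\qquad e_t=x_{t+1}-\Psi(z_t).$$
The actions *track $\Psi$ at $\vartheta$* if, for some $\eta>0$, $P_\vartheta$-almost surely on $\mathcal C$ we have $e_t\to0$ and $e_t=O((u_t+|d_t|)^{1+\eta})$. KKY introduce a condition of this kind with exponent $2$. A decision maker who follows $\Psi$ tracks it.

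The following theorem is proved in Appendix A.

**Theorem 3** (Failure at every parameter). *If $\vartheta$ is Hölder regular for $\Psi$ and the actions track $\Psi$ at $\vartheta$, then*
$$P_\vartheta(\mathcal C)=0 .$$
*Consequently, if the decision maker follows $\Psi$ in the Gaussian model, then at Lebesgue-almost every Hölder regular $\vartheta$, almost surely $V_\infty<\infty$, $b_\infty\neq\beta$, and the actions converge to a limit at which the mean outcome is predicted correctly.*

An interior regular parameter in the sense of KKY is Hölder regular with $\eta=1$. Their other regular parameters are those where the rule is locally constant, and there their argument is already pathwise on $\mathcal C$. So Theorem 3 extends their global theorem. It covers Examples 1 and 2, and it excludes complete learning at any given regular calibration.

*Remark 4.* "Almost every" cannot be removed from the assertion $b_\infty\ne\beta$. If $\Psi=b$ and $\bar x_0=b_0=\beta$, then $b_t=\beta$ and $V_t=V_0$ forever. The slope estimate happens to be right, but the posterior never concentrates.

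Here is an informal account of the proof. At slope precision $v$, a suitably centered action gap is multiplied each period by about $1+\gamma\varepsilon/v$. This contracts its fractional moments at a rate of order $v^{-2}$. For small $\eta$, the one-period Taylor error can exceed the contraction. We therefore linearize the rule once every $v^2$ periods. The contraction over such a block is a fixed fraction, while the Taylor error is paid only once. The covariance moves by about the square of the movement of the mean, which explains the exponent in (H2).

The block estimate leaves a single way to learn, with $V_t=t^{1/2+o(1)}$. At that rate the drift $m_t$, which is present at a fixed parameter, is as strong as the contraction. We cancel it by combining the logarithm of the gap with the normalized estimation error. The increments of the combination complete to a square, and this forces $V_t=t^{o(1)}$, a contradiction.

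### 3.2 Complete learning below the threshold

We now turn to the converse. In this subsection the model is Gaussian, the decision maker follows the rule, and $X$ is a nondegenerate compact interval. Let $\mathcal T$ be the set of $C^1$ maps $h:\mathbb R^2\to\operatorname{int}X$ that are transversal at every point. We regard them as rules that ignore $\Sigma$. For $X=[-2,2]$, an example is $h=\arctan b$.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Hölder* if $\omega(r)=O(r^\eta)$ as $r\downarrow0$ for some $\eta>0$. We say that $h$ is $C^{1,\omega}$ if each compact set has a constant $C$ with $|\nabla h(p)-\nabla h(p')|\le C\omega(|p-p'|)$ there. The next two results are proved in Appendix B.

**Theorem 5** (Sharpness). *Let $h_0\in\mathcal T$ be $C^2$.*

(i) *For every non-Hölder modulus $\omega$, there are $C^{1,\omega}$ rules $h\in\mathcal T$, with $h-h_0$ arbitrarily small in the uniform $C^1$ norm, under which $P^\mu(\mathcal C)=1$ for every nondegenerate Gaussian prior $\mu$.*

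(ii) *There is a rule $\Psi$ with values in $X$ and $\Psi(\cdot,0)=h_0$ under which $P^\mu(\mathcal C)=1$ for every such $\mu$. At every parameter it satisfies (H1) with exponent $1$, (H3), and the inequality in (H2) with exponent $1/2$.*

Give $\mathcal T$ the topology of locally uniform convergence of $h$ and $\nabla h$. It is a $G_\delta$ subset of $C^1(\mathbb R^2)$ and hence a Baire space.

**Corollary 6** (The threshold and generic rules). *Fix $\mu$.*

(i) *Every $C^{1,\omega}$ rule in $\mathcal T$ has $P^\mu(\mathcal C)=0$ if and only if $\omega$ is Hölder.*

(ii) *The rules with $P^\mu(\mathcal C)=1$ form a dense $G_\delta$ subset of $\mathcal T$.*

The threshold has a simple informal explanation. Suppose that precision has stalled at $v$, and put $\lambda=\gamma/v$. Near date $N$ the mean moves in steps of order $1/N$, so a rough rule disturbs the action by about $\kappa=\omega(1/N)/N$. These disturbances are square summable and carry only finite information themselves.

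However, $1+\lambda\varepsilon$ has mean one and is sometimes negative, so $E|1+\lambda\varepsilon|>1$. A disturbance therefore grows to order one with probability about $\kappa^\nu$, where $\nu<1$ and $\nu\to1$ as $v\to\infty$. The number of such bursts between dates $N/2$ and $N$ is about $N\kappa^\nu$. For a Hölder modulus this tends to zero once $v$ is large. For any other modulus it is unbounded at every $v$.

## 4 Conclusion

Under transversality, a Hölder gradient in the mean and Hölder dependence of order above one half on the covariance prevent complete learning at every parameter. Neither requirement can be relaxed in the Gaussian model. Rules that are arbitrarily close in the $C^1$ norm can thus have learning probabilities zero and one.

The converse relies on unbounded shocks. For bounded shocks Theorem 3 still holds, but we do not know whether its conditions are sharp.

## Appendix A. Proof of failure at every parameter

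Fix $\vartheta$, work under $P_\vartheta$, and put $x^*=h(\vartheta)$. Besides classical inequalities and limit laws, we use two martingale facts.

- **(M1)** Let $c_t$ be $\mathcal F_t$-measurable, and let $\epsilon_t$ be $\varepsilon_t$ or $\varepsilon_t^2-\sigma^2$. Almost surely, $\sum_{j<t} c_j\epsilon_{j+1}$ converges if $\sum c_j^2<\infty$, and is $o(\sum_{j<t}c_j^2)$ otherwise (Hall and Heyde, 1980, Chapter 2).
- **(M2)** If $U_t,B_t\ge0$ are adapted and $E[U_{t+1}\mid\mathcal F_t]\le U_t+B_t$, then $U_t$ has a finite limit almost surely on $\{\sum B_t<\infty\}$ (Robbins and Siegmund, 1971).

Put $\operatorname{dist}(z,z')=|p-p'|+\|\Sigma-\Sigma'\|^{1/2}$. Compare $G$ with difference quotients of step $\|\Sigma-\Sigma'\|^{1/2}$. Conditions (H1) and (H2) then give $|G(p,\Sigma)-G(p,\Sigma')|\le C\|\Sigma-\Sigma'\|^{\eta/2}$ on a smaller bounded product neighborhood $\mathcal N$ of $(\vartheta,0)$, which we take convex. So on $\mathcal N$ the gradient is bounded, $\Psi$ is Lipschitz for $\operatorname{dist}$, and
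$$\begin{aligned}|\Psi(z')-\Psi(z)-G(z)\cdot(p'-p)|&\le C\operatorname{dist}(z,z')^{1+\eta},\\ |G(z')-G(z)|&\le C\operatorname{dist}(z,z')^{\eta}.\end{aligned}\tag{A.1}$$

Define
$$\gamma_t=G(z_t)\cdot n(\bar x_t),\qquad \rho_t=|d_t|+r_t .$$
Almost surely on $\mathcal C$, tracking gives $x_t\to x^*$. By (1), $\bar x_t\to x^*$ and $D_t,d_t,r_t\to0$, while $V_t\to\infty$. Decrease $\eta$ if necessary. By (2) and the law of the iterated logarithm, almost surely on $\mathcal C$ all large $t$ satisfy
$$\begin{gathered}z_t\in\mathcal N,\qquad |\bar x_t-x^*|\le1,\qquad |\gamma_t|\ge|\gamma|/2,\\ |e_t|\le(u_t+|d_t|)^{1+\eta},\qquad |\xi_t|\le A_t^{-1/2}|\log A_t|^{1/8}.\end{gathered}\tag{A.2}$$

### A.1 Trapping by blocks

**Lemma A.1.** *Let $1/2<q\le1$ and $q'>q$. Almost surely on $\mathcal C\cap\{V_t^{1-q}(b_t-\beta)\to0\}$, we have $\rho_t\ge V_t^{-q'}$ for all large $t$.*

*Proof.* Call a date $t$ *admissible* if (A.2) holds and $|b_t-\beta|\le\delta V_t^{q-1}$. The constant $\delta\in(0,1]$ is chosen in Step 2. Let $E_T$ be the event that $V_\infty=\infty$ and all dates $t\ge T$ are admissible. We show that there is $v_0$ such that, for every $T$,
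$$P(E_T\mid\mathcal F_T)\le\tfrac12\quad\text{on }\{V_T\ge v_0,\ \rho_T<V_T^{-q'}\}.\tag{A.3}$$
This suffices. Lévy's zero–one law gives $P(E_N\mid\mathcal F_T)\to1$ almost surely on $E_N$, and $E_N\subseteq E_T$ for $T\ge N$. So on $E_N$ the event in (A.3) occurs finitely often. The events $E_N$ cover the event in the lemma up to a null set.

Condition on $\mathcal F_T$ on the event in (A.3), and assume that $T$ is admissible, since otherwise (A.3) is trivial. Put $v=V_T$. The constants $c,C$ below do not depend on $T$, $v$, $\delta$ or the history, and $o(\cdot)$ refers to $v\to\infty$.

Let $\tau$ be the first date $t\ge T$ that is inadmissible, or has $V_t>2v$, or has $\rho_t>v^{-q}$. For large $v$ and $T\le t<\tau$,
$$\begin{gathered}|e_t|\le\rho_t^{1+\eta}\le\rho_t/2,\qquad |D_t|\le2\rho_t,\qquad |k_t|\le C\rho_t/v,\\ |m_t|\le\bar m_t:=A_t^{-1/2}(\log A_t)^{1/8}+2\delta/v .\end{gathered}$$

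*Step 1: displacement.* For $T\le s\le t$, on $\{\tau>s\}$, put
$$Z_{s,t}=\rho_s+\max_{s\le j\le t\wedge\tau}|p_j-p_s|+\Big(\sum_{s\le j<t\wedge\tau}|k_j|^2\Big)^{1/2}.$$
By (2), $\operatorname{dist}(z_j,z_s)\le Z_{s,t}$ for $s\le j\le t\wedge\tau$. Let such a date $j$ be admissible. The number $\bar x_j-\Psi(z_s)$ is a convex combination of $-d_s$ and of $\Psi(z_i)-\Psi(z_s)+e_i$ for $s\le i<j$. Also $V_j\le3v$, so $r_j\le3r_s$. Hence $\rho_j\le CZ_{s,t}+\frac12\max_{s\le i<j}\rho_i$, and induction gives
$$\rho_j\le CZ_{s,t}\qquad\text{for admissible }j\in[s,t\wedge\tau].\tag{A.4}$$

Let $\|\cdot\|_2$ and $\|\cdot\|_4$ be norms conditional on $\mathcal F_s$. For $s\le t'\le t$, apply the Burkholder and Minkowski inequalities to the increments (2) after $t'$. Since $|k_j|\le CZ_{s,t}/v$ for $s\le j<t\wedge\tau$,
$$\|Z_{s,t}\|_4\le\|Z_{s,t'}\|_4+\frac Cv\Big(\sqrt{t-t'}+\sum_{t'\le j<t}\bar m_j\Big)\|Z_{s,t}\|_4 .$$
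These norms are finite, and a single date contributes $O(1/v)$ to the coefficient. Cut $[s,t]$ into maximal consecutive pieces on which the coefficient is at most $1/2$. The norm at most doubles on each piece, so
$$\|Z_{s,t}\|_4\le\rho_s\exp\Big\{C\Big(1+\frac{t-s}{v^2}+\frac1v\sum_{s\le j<t}\bar m_j\Big)\Big\}.$$

Let $s_0$ be the first date $t\ge T$ with $A_t\ge v^2\sqrt{\log v}$. Put $M=\lfloor v^2\rfloor$ and $s_i=s_0+iM$. For large $v$ we have $\bar m_j\le3\delta/v$ for all $j\ge s_0$. Therefore
$$\|Z_{T,s_0}\|_4\le v^{-q'}e^{C\sqrt{\log v}},\qquad \|Z_{s_i,s_{i+1}}\|_4\le C\rho_{s_i}.\tag{A.5}$$

*Step 2: one block.* For $t<\tau$, define $c_t=G_a(z_t)/\gamma_t$ and the centered gap $K_t=d_t+c_tr_t$. Then $|K_t|\le C\rho_t$ and
$$G(z_t)\cdot k_t=\gamma_tw_t(K_t+e_t).\tag{A.6}$$
Fix $s=s_i$, work on $\{\tau>s\}$, and put
$$Z=Z_{s,s+M},\qquad \zeta=v^2/A_s,\qquad \lambda=\gamma_sw_s,\qquad \mathcal E=Z\,(Z^\eta+\zeta+v^{1-q}Z).$$
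Note that $c/v\le|\lambda|\le C/v$ and $\zeta\le(\log v)^{-1/2}$.

Let $s\le t\le s+M$ with $t<\tau$. By (1), (A.4) and $|D_j|\le2v^{-q}$,
$$|\bar x_t-\bar x_s|\le C\zeta\min\{Z,1\},\qquad \frac{A_t}{A_s}-1\le\zeta,\qquad \frac{V_t}{V_s}-1\le Cv^{1-q}Z,$$
and $g_t\le\zeta+Cv^{1-q}Z$. With (A.1), these bounds give
$$|c_t-c_s|+\Big|\frac{r_t}{r_s}-1\Big|+v\Big|\frac{\gamma_tw_t}{1+g_t}-\lambda\Big|\le C(Z^\eta+\zeta+v^{1-q}Z).\tag{A.7}$$

Linearize at the start of the block by setting $L_t=K_s+G(z_s)\cdot(p_t-p_s)$. Then
$$K_t-L_t=\big[\Psi(z_t)-\Psi(z_s)-G(z_s)\cdot(p_t-p_s)\big]-(\bar x_t-\bar x_s)+(c_tr_t-c_sr_s),$$
so $|K_t-L_t|\le C\mathcal E$. Together with (A.1), (A.6) and (A.7), this shows that the $\mathcal F_t$-measurable variable
$$f_t=\frac{G(z_s)\cdot k_t}{1+g_t}-\lambda L_t$$
satisfies $|f_t|\le C\mathcal E/v$. By (2), $L_{t+1}-L_t=(\lambda L_t+f_t)(m_t+\varepsilon_{t+1})$.

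Compare $L$ with the product $\widehat K_t=K_s\prod_{s<j\le t}(1+\lambda\varepsilon_j)$, which has $\|\widehat K_t\|_2\le C|K_s|$ on the block. The difference $\Delta_t=L_{t\wedge\tau}-\widehat K_{t\wedge\tau}$ starts at zero. For $t<\tau$,
$$\Delta_{t+1}-\Delta_t=(\lambda\Delta_t+f_t)\varepsilon_{t+1}+(\lambda\Delta_t+\lambda\widehat K_t+f_t)m_t .$$
Use orthogonality for the first terms. For the second terms use $|m_t|\le3\delta/v$ and the Cauchy–Schwarz inequality. This gives
$$\|\Delta_t\|_2^2\le\frac C{v^2}\sum_{s\le j<t}\|\Delta_j\|_2^2+C\big(\delta|K_s|+\|\mathcal E\|_2\big)^2 .$$
By Gronwall's inequality, $\|\Delta_{s+M}\|_2\le C(\delta|K_s|+\|\mathcal E\|_2)$.

By (A.5), $\|\mathcal E\|_2\le C\rho_s(\rho_s^\eta+\zeta+v^{1-q}\rho_s)$. We also have $\rho_s\le v^{-q}$ and $\rho_s\le C\max\{|K_s|,\zeta/v\}$. Treat the two cases of the maximum separately. Since $q>1/2$, for large $v$ we obtain
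$$\|\mathcal E\|_2\le\delta|K_s|+C\zeta^{1+\eta}/v .$$

Fix $\nu$ with $1/(1+\eta)<\nu<1$. The function $(|1+y|^\nu-1-\nu y)/y^2$ is bounded and tends to $-\nu(1-\nu)/2$ at zero. Dominated convergence gives $E|1+\lambda\varepsilon|^\nu\le1-c\lambda^2$ for small $\lambda$. Hence
$$E[|\widehat K_{s+M}|^\nu\mid\mathcal F_s]\le(1-2c_*)|K_s|^\nu$$
for a constant $c_*>0$.

On $\{\tau>s+M\}$ we have $|K_{s+M}|\le|\widehat K_{s+M}|+|\Delta_{s+M}|+C\mathcal E$. Use subadditivity of $y\mapsto y^\nu$, and fix $\delta$ so that the resulting term $C\delta^\nu$ is at most $c_*$. Then
$$E\big[|K_{s+M}|^\nu\mathbf 1_{\{\tau>s+M\}}\mid\mathcal F_s\big]\le(1-c_*)|K_s|^\nu+Cv^{-\nu}\zeta^{(1+\eta)\nu}.\tag{A.8}$$

*Step 3: all blocks.* In block $i$ the value of $\zeta$ is $\zeta_i\le(\sqrt{\log v}+i/2)^{-1}$. So $\sum_i\zeta_i^a=o(1)$ for every $a>1$. Sum (A.8) over $i$, using (A.4) and (A.5) for the initial term. Since $q\le1$,
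$$\sum_iE\big[|K_{s_i}|^\nu\mathbf 1_{\{\tau>s_i\}}\big]=o(v^{-q\nu}).$$
Before $\tau$ we have $|K_{s_i}|\le Cv^{-q}$ and $\rho_{s_i}\le C(|K_{s_i}|+\zeta_i/v)$. Thus $\sum_iE[\rho_{s_i}^2\mathbf 1_{\{\tau>s_i\}}]=o(v^{-2q})$. By (A.5), the variable
$$W=\sqrt{\log v}\;Z_{T,s_0}^2+\sum_iZ_{s_i,s_{i+1}}^2\mathbf 1_{\{\tau>s_i\}}$$
has $EW=o(v^{-2q})$.

On $E_T$, the date $\tau$ is finite and admissible. Then (A.4) gives $\rho_\tau^2\le CW$ and $V_\tau-v\le Cv^2W$. Either $\rho_\tau>v^{-q}$ or $V_\tau>2v$. In both cases $W\ge cv^{-2q}$, because $2q>1$. Markov's inequality proves (A.3). ∎

### A.2 The only possible learning rate

**Lemma A.2.** *Almost surely on $\mathcal C$,*
$$V_t=t^{1/2+o(1)},\qquad |D_t|=t^{-1/4+o(1)},\qquad |d_t|+\operatorname{dist}(z_t,(\vartheta,0))\le t^{-1/4+o(1)}.$$

*Proof. Estimation error.* Put
$$Q_t=(\vartheta-p_t)^\top\Sigma_t^{-1}(\vartheta-p_t)=A_t\xi_t^2+V_t(b_t-\beta)^2 .$$
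Completing the square in the update, and using (1), gives
$$Q_{t+1}-Q_t=\varepsilon_{t+1}^2-\frac{(m_t+\varepsilon_{t+1})^2}{1+g_t},\qquad 1+g_t=\frac{A_{t+1}V_{t+1}}{A_tV_t}.\tag{A.9}$$
So $E[Q_{t+1}\mid\mathcal F_t]\le Q_t+\sigma^2\log(1+g_t)$.

On $\mathcal C$ we have $\sum_{j<t}\log(1+g_j)=O(\log t)$. Hence $\sum_t A_t^{-a}\log(1+g_t)<\infty$ for each $a>0$. Applying (M2) to $A_t^{-a}Q_t$ yields $Q_t\le t^{o(1)}$. Since $\|\Sigma_t\|=O(w_t)$,
$$\operatorname{dist}(z_t,(\vartheta,0))\le t^{o(1)}V_t^{-1/2}.\tag{A.10}$$

*Lower bound on precision.* Suppose that $\rho_t\ge V_t^{-q'}$ for all large $t$. At each large date there are two cases.

- If $r_t\ge\rho_t/2$, then $V_t^{1+q'}\ge A_t/2$.
- Otherwise $|D_t|\ge\rho_t/2-\rho_t^{1+\eta}\ge\rho_t/4$, and (1) gives $V_{t+1}^{1+2q'}-V_t^{1+2q'}\ge1/32$.

By induction, $V_t^{1+2q'}\ge ct$ for a path-dependent $c>0$.

Lemma A.1 with $(q,q')=(1,2)$ therefore gives $V_t\ge ct^{1/5}$. By (A.10), $V_t^{1-q}(b_t-\beta)\to0$ for every $q>1/2$. Apply Lemma A.1 again with rational $q<q'$ decreasing to $1/2$. We obtain
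$$\rho_t\ge V_t^{-1/2-o(1)},\qquad V_t\ge t^{1/2-o(1)} .$$
The bound on the distance now follows from (A.10).

*Upper bounds.* Fix $a\in(0,1/4)$. For large $t$, the distance bound and (A.2) give $|x_{t+1}-x^*|\le A_t^{-a}+\frac12|\bar x_t-x^*|$. Hence
$$A_{t+1}|\bar x_{t+1}-x^*|\le(A_t+\tfrac12)|\bar x_t-x^*|+A_t^{-a}.$$
Since $1-a>1/2$, induction gives $|\bar x_t-x^*|=O(A_t^{-a})$. So $|d_t|$ and $|D_t|$ are at most $t^{-1/4+o(1)}$, and $V_t\le t^{1/2+o(1)}$.

Finally, $r_t=t^{-1/2+o(1)}$ while $\rho_t\ge t^{-1/4-o(1)}$. Thus the second case above holds at all large dates, and $|D_t|\ge t^{-1/4-o(1)}$. ∎

### A.3 Proof of Theorem 3

All statements below hold almost surely on $\mathcal C$. We derive a contradiction.

*The gap.* Let $G^*=G(\vartheta,0)$, and put
$$\varphi_t=x^*+G^*\cdot(p_t-\vartheta),\qquad \tilde e_t=x_{t+1}-\varphi_t,\qquad Y_t=A_t(\varphi_t-\bar x_t).$$
By (A.1), (A.2) and Lemma A.2, $|\tilde e_t|\le t^{-(1+\eta)/4+o(1)}$. Hence $Y_t=(1+o(1))A_tD_t$, and $|\tilde e_t/Y_t|\le t^{-1-\eta/4+o(1)}$ is summable over large $t$.

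By (1), $Y_{t+1}-Y_t=A_{t+1}(\varphi_{t+1}-\varphi_t)-\tilde e_t$. So for large $t$,
$$\frac{Y_{t+1}}{Y_t}=1+\ell_t(m_t+\varepsilon_{t+1})-\frac{\tilde e_t}{Y_t},\qquad \ell_t:=\frac{A_{t+1}\,G^*\cdot k_t}{(1+g_t)Y_t}.$$
We set $\ell_t=0$ when $Y_t=0$, so that $\ell_t$ is $\mathcal F_t$-measurable and defined on every path. Since $u_t=o(w_t|D_t|)$,
$$\ell_t=(1+o(1))\gamma w_t,\qquad |\ell_t|+|m_t|\le t^{-1/2+o(1)},\qquad g_t\le t^{-1+o(1)}.$$

*Completing the square.* Write $\doteq$ for equality up to the general term of a convergent series. The moment assumption gives $\varepsilon_t=o(t^{1/4})$ and $\sum_t t^{-5/4}(1+|\varepsilon_{t+1}|^3)<\infty$. By (M1), the series $\sum\ell_t^2(\varepsilon_{t+1}^2-\sigma^2)$ and $\sum g_t(\varepsilon_{t+1}^2-\sigma^2)$ converge. Expanding the logarithm and (A.9) therefore gives
$$\begin{aligned}\log Y_{t+1}^2-\log Y_t^2&\doteq2\ell_t(m_t+\varepsilon_{t+1})-\sigma^2\ell_t^2,\\ Q_{t+1}-Q_t&\doteq-m_t^2-2m_t\varepsilon_{t+1}+\sigma^2\log(1+g_t).\end{aligned}$$
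Put
$$H_t=\frac{Y_t^2\,e^{Q_t/\sigma^2}}{A_tV_t},\qquad \pi_t=\sigma^2\ell_t-m_t .$$
Combining the two expansions,
$$\sigma^2(\log H_{t+1}-\log H_t)\doteq2\pi_t\varepsilon_{t+1}-\pi_t^2 .$$
By (M1), $H_t$ is bounded, and $H_t\to0$ if $\sum\pi_t^2=\infty$. Moreover,
$$\frac{A_tD_t^2}{V_t}=(1+o(1))H_t\,e^{-Q_t/\sigma^2}.\tag{A.11}$$

*The series $\sum\pi_t^2$ diverges.* By (A.11) and $V_t(b_t-\beta)^2\le Q_t$,
$$A_tD_t^2(b_t-\beta)^2=O(Q_te^{-Q_t/\sigma^2})=O(1).$$
So $m_t=-S_t/A_t+O(t^{-1/2})$. As $\ell_t$ eventually has the sign of $\gamma$,
$$\operatorname{sgn}(\gamma)\pi_t\ge\operatorname{sgn}(\gamma)S_t/A_t-O(t^{-1/2}).$$

Fix an integer $L$, and consider the event that $\operatorname{sgn}(\gamma)S_t\ge L\sqrt N$ for all $t\in[N,2N]$. By Donsker's theorem, its unconditional probability is bounded away from zero for large $N$. So it occurs for infinitely many $N$ with positive probability, and the Hewitt–Savage law makes that probability one. This holds for all $L$ simultaneously. Taking $L$ large on the given path, we get $\pi_t^2\ge1/N$ throughout $[N,2N]$ for infinitely many $N$. Hence $\sum\pi_t^2=\infty$.

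*Conclusion.* Now $H_t\to0$. By (1) and (A.11),
$$\log V_{t+1}-\log V_t\le D_t^2/V_t=o(1/t).$$
So $V_t=t^{o(1)}$, contradicting Lemma A.2. Thus $P_\vartheta(\mathcal C)=0$.

The set of Hölder regular parameters is open. In the Gaussian model, integrate over this set and apply Lemma 1. Fubini's theorem and the equivalence of $\mu$ with Lebesgue measure give the second assertion. ∎

## Appendix B. Proof of sharpness

### B.1 Construction of the rules

*Part (i).* Since $\omega$ is not Hölder, there are $N_1\ge2$ and $N_i\ge N_{i-1}^{\,i}$ with $\omega(1/N_i)\ge N_i^{-1/i}$. Let $p^{(i)}$ denote the coordinate $a$ for even $i$ and the coordinate $b$ for odd $i$. Put
$$\kappa_i=2^{-i}\frac{\omega(1/N_i)}{N_i},\qquad f_i(p)=\kappa_i\sin(N_ip^{(i)}),\qquad f=\sum_if_i .$$
Then
$$\kappa_i=N_i^{-1-o(1)},\qquad \kappa_i=o(1/N_i),\qquad \sum_{j>i}\kappa_j=o(\kappa_i).$$
Concavity and monotonicity give $\omega(1/N)\min\{2,Nr\}\le2\omega(r)$. So $f$ and $\nabla f$ are bounded, and $|\nabla f(p)-\nabla f(p')|\le2\omega(|p-p'|)$.

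A partition of unity gives a smooth $\chi>0$ with $\chi+|\nabla\chi|$ below any prescribed positive continuous function. For a small enough such function,
$$h=h_0+\chi f$$
lies in $\mathcal T$, is $C^{1,\omega}$, and is as close to $h_0$ as required.

*Part (ii).* Put $U(\Sigma)=\min_{x\in X}(1,x)\Sigma(1,x)^\top$. This function is Lipschitz, and
$$U(\Sigma_t)=u_t+w_t\min_{x\in X}(x-\bar x_t)^2 .$$
The function $F(y)=y\sin(1/y)$, with $F(0)=0$, is bounded and Hölder continuous with exponent $1/2$. For a small enough smooth $\chi>0$, the rule
$$\Psi(p,\Sigma)=h_0(p)+\chi(p)F(U(\Sigma))$$
takes values in $X$ and has the stated regularity. In this case $h=h_0$.

### B.2 No limit with finite precision

Consider either rule. Fix $p^*\in\mathbb R^2$ and $w^*>0$. Call a date $t$ *quiet* if
$$|p_t-p^*|+|w_t-w^*|+|\bar x_t-h(p^*)|+|D_t|+|m_t|<\delta .$$

**Lemma B.1.** *There is $\delta=\delta(p^*,w^*)>0$ such that, for every $\vartheta$, the event that all large dates are quiet is $P_\vartheta$-null.*

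*Proof.* We work on windows of dates $[N/2,N]$, with a smooth reference map $\varphi$ and a scale $\kappa$.

- In part (i), $N=N_i$, $\kappa=\kappa_i$ and $\varphi=h_0+\chi\sum_{j<i}f_j$. The index $i$ has a fixed parity, chosen in Step 2.
- In part (ii), $N$ is any large integer, $\kappa=1/N$ and $\varphi=h_0$.

In both cases, near $p^*$, $\varphi\to h$ in $C^1$ and the second derivatives of $\varphi$ are at most $N^{o(1)}$. Put $e_t=x_{t+1}-\varphi(p_t)$. At quiet dates in the window, $|e_t|\le C_0\kappa$ for a constant $C_0$. In part (ii) this holds because $\bar x_t\in X$ for small $\delta$, so that $e_t=\chi(p_t)\sin(A_t)/A_t$. Below, $o(1)$ denotes a quantity that is uniformly small when $\delta$ is small and $N$ is large.

*Step 1: the recursion.* Put
$$\gamma_t=\nabla\varphi(p_t)\cdot n(\bar x_t),\qquad c_t=\varphi_a(p_t)/\gamma_t,\qquad J_t=D_t+c_tr_t .$$
Let $\lambda=w^*(h_b-hh_a)(p^*)\ne0$. Fix any $L\ge1$ and $\delta'\in(0,1]$. We claim that, for small $\delta$ and large $N$,
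$$\big|J_{t+1}-(1+\lambda\varepsilon_{t+1})J_t-(e_{t+1}-e_t)\big|\le\delta'|J_t|+N^{-3/2}\tag{B.1}$$
whenever $t$ and $t+1$ are quiet dates in the window and $|\varepsilon_{t+1}|\le L$.

To see this, write
$$J_{t+1}-J_t-(e_{t+1}-e_t)=\varphi(p_{t+1})-\varphi(p_t)-\frac{D_t}{A_{t+1}}+(c_{t+1}r_{t+1}-c_tr_t).$$
By (2), the linear part of the increment of $\varphi$ is
$$\frac{\gamma_tw_tJ_t(m_t+\varepsilon_{t+1})}{1+g_t}=(\lambda\varepsilon_{t+1}+o(1))J_t .$$
Put $y=|J_t|+1/N$. The gap $D_t$ and the increments of $p_t$, $\bar x_t$ and $V_t$ are $O(y)$. So the Taylor remainder is bounded both by $o(1)y$ and by $N^{o(1)}y^2$. Since $c_tr_t=u_tc_tV_t$, the last two terms are at most $N^{-1+o(1)}y$. These errors total $o(1)|J_t|$ if $|J_t|\ge1/N$, and at most $N^{-2+o(1)}$ otherwise. This proves (B.1).

*Step 2: a disturbance.* We claim that there is $c>0$, independent of $L$ and $\delta'$, with the following property. From any quiet date $t\in[N/2,N-2]$, with conditional probability at least $c$, one of the dates $t,t+1,t+2$ is not quiet or has $|J|\ge c\kappa$.

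Suppose that two consecutive dates are quiet, both have $|J|<c\kappa$, and the shock between them is at most one in absolute value. Then (B.1) bounds the change in $e$ by $(3+|\lambda|)c\kappa+N^{-3/2}$. So it suffices to find $c'>0$, independent of $c\le1$, such that with probability at least $c'$ the next two shocks lie in $[-1,1]$ and, if the three dates are quiet, $e$ changes by at least $c'\kappa$ at one of the two steps. We may assume $|J_t|<\kappa$.

In part (ii), at consecutive quiet dates,
$$A_t(e_{t+1}-e_t)=2\chi(p^*)\sin(\tfrac12)\cos(A_t+\tfrac12)+o(1).$$
The claim follows because $\max\{|\cos y|,|\cos(y+1)|\}\ge\sin\frac12$ for all $y$.

In part (i), $\kappa=o(1/N)$, so $D_t=-c_tr_t+o(1/N)$. Hence
$$k_t=u_t\big(\iota-c^*n(h(p^*))+o(1)\big),\qquad c^*=\frac{h_a}{h_b-hh_a}(p^*).$$
The vector $\iota-c^*n(h(p^*))$ is nonzero. Choose the parity of $i$ so that its coordinate $(i)$ is nonzero. By (2),
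$$Np_{t+1}^{(i)}=\phi_t+\varrho_t\varepsilon_{t+1},$$
where $\phi_t$ and $\varrho_t$ are $\mathcal F_t$-measurable and $|\varrho_t|$ lies in a fixed compact subset of $(0,\infty)$. At consecutive quiet dates,
$$\frac{e_{t+1}-e_t}{\kappa}=\chi(p^*)\big[\sin(\phi_t+\varrho_t\varepsilon_{t+1})-\sin(Np_t^{(i)})\big]+o(1).$$
Uniformly in the history, the shocks in $[-1,1]$ for which the bracket is smaller than $a$ in absolute value form a set of Lebesgue measure $O(\sqrt a)$. A small fixed $a$ proves the claim.

*Step 3: amplification.* Since $E|1+\lambda\varepsilon|>1$, there is $L_0\ge1$ with
$$E\big[|1+\lambda\varepsilon|\mathbf 1_{\{|\varepsilon|\le L_0\}}\big]>1 .$$
Let $\Pi_l$ be a product of $l$ independent copies of this truncated factor. Then $E\Pi_l$ grows exponentially in $l$, and $\Pi_l\le B^l$ with $B=1+|\lambda|L_0$.

If $P(\Pi_l\ge2R)\le1/R$ held for all $R>1$, integration would give $E\Pi_l\le2+2l\log B$. This is false for large $l$. So we can fix $l$, $R>1$ and $\nu\in(0,1)$ with
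$$P(\Pi_l\ge2R)\ge R^{-\nu}.$$
Call a run of $l$ shocks *favorable* if it has $\Pi_l\ge2R$. In a favorable run, every factor and every partial product is at least $B^{-l}$.

For large $N$, (B.1) implies
$$|J_{t+1}|\ge(|1+\lambda\varepsilon_{t+1}|-\delta')|J_t|-3C_0\kappa.\tag{B.2}$$
Fix $\delta'$ small and $\Lambda\ge1$ large, depending only on $B$, $l$ and $C_0$. Consider a favorable run through quiet dates that starts with $|J_t|\ge\Lambda\kappa$. By induction from (B.2), $|J|$ stays above $B^{-l}\Lambda\kappa/2$, and each step multiplies it by at least $2^{-1/l}|1+\lambda\varepsilon|$. Hence $|J_{t+l}|\ge R|J_t|$.

Now fix $L\ge L_0$ with $(|\lambda|(L-1)-2)c\ge\Lambda+3C_0$, and then fix $\delta<1/2$ as Steps 1 and 2 require. By (B.2), one shock in $[L-1,L]$ raises $|J|$ from at least $c\kappa$ to at least $\Lambda\kappa$, provided that both dates are quiet. None of these choices depends on $\vartheta$, which enters only through $m_t$.

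*Step 4: repeated trials.* A trial succeeds if the event of Step 2 is followed by a shock in $[L-1,L]$ and then by $j=\lceil\log(1/\kappa)/\log R\rceil$ favorable runs. A trial lasts $O(\log N)$ dates. From any quiet date it succeeds with conditional probability at least a constant times
$$R^{-\nu j}=N^{-\nu-o(1)} .$$
If all dates of a successful trial were quiet, it would end with $|J|\ge1$. This is impossible, since $|J|\le\delta+O(1/N)$ at a quiet date.

The window contains $N^{1-o(1)}$ disjoint trials. Conditioning successively, the probability that all its dates are quiet is at most $\exp(-N^{1-\nu-o(1)})$, which tends to zero. ∎

### B.3 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* By Lemma 1 and (2), the following hold $P^\mu$-almost surely on $\{V_\infty<\infty\}$. The pair $(p_t,w_t)$ converges to a point $(p_\infty,w_\infty)$ of $\mathbb R^2\times(0,\infty)$. Both $D_t$ and $m_t$ tend to zero. The sequences $x_t$ and $\bar x_t$ have a common limit in $X$. This limit is $h(p_\infty)$, by continuity in part (i) and because $U(\Sigma_t)\to0$ in part (ii).

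Countably many of the open sets
$$\{(p,w):|p-p^*|+|w-w^*|+|h(p)-h(p^*)|<\delta(p^*,w^*)\}$$
cover $\mathbb R^2\times(0,\infty)$. If $(p_\infty,w_\infty)$ lies in one of them, all large dates are quiet for its center. By Lemma B.1, $P^\mu(V_\infty<\infty)=0$. Lemma 1 then gives $P^\mu(\mathcal C)=1$. ∎

*Proof of Corollary 6.* Part (i) follows from Theorems 3 and 5(i).

For part (ii), fix $\vartheta$, the shocks and a date $T$. By induction on the date, $V_T$ is continuous in $h\in\mathcal T$. By Fatou's lemma, $h\mapsto P^\mu(V_T>j)$ is lower semicontinuous. Hence
$$\bigcap_{j\ge1}\bigcup_{T\ge1}\{h\in\mathcal T:P^\mu(V_T>j)>1-1/j\}$$
is a $G_\delta$ set. It consists of the rules with $P^\mu(V_\infty=\infty)=1$, which by Lemma 1 are those with $P^\mu(\mathcal C)=1$.

Mollification with a partition of unity approximates any $h\in\mathcal T$ and its gradient within any positive continuous tolerance. So the $C^2$ rules are dense in $\mathcal T$. Theorem 5(i) now gives density of the rules that learn. ∎
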